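# Guaranteeing Differential Privacy over Time by Monitoring: The Exact Asymptotic Cost for a Pair of Databases and Finitely Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy monitor screens an evolving mechanism and stops its deployment when it finds a violation. Existing theory describes when the alarm is raised, but not whether the outputs released before the alarm are private. We show that a black-box monitor can guarantee this, and we determine the cost. As usual in auditing, the guarantee concerns a given pair of neighboring databases, and the mechanism cannot tell test runs from real ones. Apart from that, an adversary may replace the mechanism before each of $T$ releases. The releases must obey the claimed composition bound up to a slack $(\gamma,\delta)$, over a bounded range of $\varepsilon$.

Fix the slack and the number $k$ of possible outputs. Let the false alarm rate tend to zero, and take any $f$-DP claim whose $T$-fold composition stays non-vacuous. Then the least expected number of test runs per release of an honest mechanism is

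$$(1+o(1))\; s(s+1)\;\mathbb E\big|\chi^2_{k-1}-(k-1)\big|\;\log T,\qquad\text{where } e^{-s\gamma}=(2s+1)\delta .$$

The optimal monitor essentially keeps sampling while Pearson's statistic exceeds its degrees of freedom. It uses no history, whereas the lower bound covers all monitors. Screenings of fixed size need $\Omega(\sqrt T)$ runs. We also prove an $O(\log T)$ bound for arbitrary $f$-DP claims and for all output models that can be estimated at a parametric rate.

## 1 Introduction

Differential privacy (DP) [1] promises that a whole sequence of releases reveals little about any individual. The promise rests on composition theorems [2, 3], which assume that every release comes from a correct mechanism. Implementations do contain errors, and black-box audits have been developed to find them [4–8].

Askin, Kutta and Dette [9] observed that a single audit is insufficient, because deployed mechanisms change. They proposed to screen the mechanism in every period and to aggregate the evidence over time. For a given event and a fixed number of modifications, they proved asymptotic control of false alarms and a bound on the detection delay. They left monitoring for $f$-DP, and without a prescribed event, to future work.

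The purpose of monitoring is to keep a deployment private, and a delay bound does not establish this. Privacy loss accumulates. Many violations, each too small or too brief to be noticed, can together disclose the secret before any alarm. We therefore ask:

*Can monitoring restore the composition theorem for a mechanism whose owner is not trusted, and how many test runs does this take?*

The obvious method certifies every version so accurately that the errors can be summed over $T$ periods. This takes of order $T$ runs per period. We show that it is enough to raise the alarm with a probability proportional to the information that the next release would leak. This is exponentially cheaper.

### Main contributions

All results concern a given pair of neighboring databases. Cost means the expected number of test runs per period when the owner is honest.

(i) **A composition theorem for monitored mechanisms.** For any $f$-DP claim and any output model that can be estimated at a parametric rate, a cost of $O(\log T)$ guarantees the claimed composition bound up to a fixed slack. The owner may be adaptive, and no event has to be specified (Theorem 3).

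(ii) **The exact asymptotic cost.** For a fixed finite set of outputs and claims with a non-vacuous $T$-fold composition, we find the optimal constant in front of $\log T$ (Theorems 1 and 2, Corollary 1). It is the same for pure, approximate and Gaussian DP.

(iii) **What a monitor needs.** In the setting of (ii), the history is of no help to first order, but screenings must occasionally be large. Screenings of bounded size need $\Omega(\sqrt T)$ runs (Proposition 1).

Section 2 collects background. Section 3 presents the model, the monitor and the results. Sections 4 and 5 discuss related work and conclude. All proofs are in the Appendix.

## 2 Background

### 2.1 Differential privacy and composition

For distributions $P,Q$ and $\varepsilon\ge0$, put

$$\mathrm{HS}_\varepsilon(P,Q):=\sup_{\mathcal E}\,\big[P(\mathcal E)-e^\varepsilon Q(\mathcal E)\big].$$

Thus $\mathrm{HS}_0$ is the total variation distance, and $(\varepsilon,\delta)$-DP requires $\mathrm{HS}_\varepsilon\le\delta$ for the output laws on neighboring databases.

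The trade-off function of $(P,Q)$ maps each level to the smallest type II error of a test of $P$ against $Q$. A *claim* is a symmetric trade-off function $f$. We call $(P,Q)$ *honest* if its trade-off function is at least $f$. This is $f$-DP [3], which includes pure, approximate and Gaussian DP. Let $(P_f,Q_f)$ have trade-off function $f$, and set

$$\delta_j(\varepsilon):=\mathrm{HS}_\varepsilon(P_f^{\otimes j},Q_f^{\otimes j}).$$

We use the composition theorem of [3] in the following form. Suppose two processes are generated step by step. In $j$ specified steps their conditional laws given the past form an honest pair, and in all other steps these laws agree. Then the laws of the processes satisfy $\mathrm{HS}_\varepsilon\le\delta_j(\varepsilon)$.

### 2.2 The Hellinger distance

Let $h^2(P,Q):=1-\int\sqrt{dP\,dQ}$. Then $h$ is a metric, the affinity $1-h^2$ is multiplicative over products, and

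$$h^2\le \mathrm{HS}_0\le\sqrt2\,h,\qquad \big|\sqrt{P(\mathcal E)}-\sqrt{Q(\mathcal E)}\big|\le\sqrt2\,h. \tag{1}$$

On a finite output space we also write

$$M:=\frac{P+Q}2,\qquad \beta_y:=\frac{P(y)-Q(y)}{P(y)+Q(y)},\qquad \theta_r:=\sum_yM(y)\beta_y^r ,$$

with $0/0:=0$. We have $\theta_1=0$ and $\theta_4\le\theta_2\le 2h^2(P,Q)$, since $h^2=\sum_yM(y)\big(1-\sqrt{1-\beta_y^2}\big)$.

### 2.3 Static audits

Let $\mathcal P$ be an $h$-separable class of output laws. Suppose that for some $D\ge1$ there are estimators $\hat P_m$, based on $m$ samples, with

$$\sup_{P\in\mathcal P}\mathbb E\,h^2(P,\hat P_m)\le D/m\qquad\text{for all } m. \tag{2}$$

For the class of all laws on $k$ symbols, the empirical distribution gives $D=k$. The normal and the Laplace location-scale families are further examples. The distance of a pair from the claim is

$$\Delta(P,Q):=\inf\big\{\max(h^2(P,P'),h^2(Q,Q')):\ (P',Q')\in\mathcal P^2\text{ honest}\big\}.$$

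**Lemma 1.** *Assume (2), and let $\eta\in(0,1]$, $\zeta\in(0,1/2]$ and $\alpha'>0$. There is a test* Audit$(\eta,\zeta)$ *for pairs in $\mathcal P^2$ with the following properties.*

- *It rejects a pair with $\Delta\ge\eta$ with probability at least $1-\zeta$.*
- *It rejects an honest pair with probability at most $\alpha'$.*
- *On an honest pair it uses $O(D/(\zeta^2\eta))$ runs in expectation, uniformly in $\alpha'$.*

## 3 Privacy guarantees for a monitored algorithm

**Overview** Section 3.1 defines what it means for a monitor to sustain a privacy claim and describes our monitor. Section 3.2 states its guarantee and the matching lower bound.

### 3.1 Outline of the monitoring methodology

**Model for a monitored algorithm** Fix neighboring databases $x,x'$. A *version* of the algorithm is the pair $(P,Q)$ of its output laws on $x$ and $x'$. The true inputs form a stream $z\in\{x,x'\}^T$. Period $t=1,\dots,T$ has three steps.

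1. The *owner* installs a version. The choice may depend on the owner's coins and on all earlier screenings and releases.
2. The *monitor* screens this version. It runs the version on inputs from $\{x,x'\}$, choosing the inputs and the almost surely finite number of runs sequentially. It may use fresh coins and all earlier screenings. It then passes the version or raises the alarm, which ends the deployment.
3. A passed version is run once on $z_t$, and the output is released.

Given the version, each run is an independent draw from $P$ or $Q$. In particular, a version cannot recognize test runs. The monitor sees neither $z$ nor the releases. We write $V_z$ for the joint law of the owner's coins, the versions, the screenings and the releases.

An owner is *honest* if it installs only honest versions. The *false alarm rate* (FAR) is the supremum of the alarm probability over honest owners. The *cost* is the supremum over honest owners of the expected total number of test runs, divided by $T$.

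**Sustained privacy** Fix $\bar\varepsilon\in[0,\infty)$, the largest privacy parameter of interest.

**Definition 1.** A monitor *sustains the claim with slack* $(\gamma,\delta)$ if, for every owner, all streams $z,z'$ differing in $j$ periods, all $0\le j\le T$ and all $\varepsilon\in[0,\bar\varepsilon]$,

$$\mathrm{HS}_{\varepsilon+\gamma}(V_z,V_{z'})\le e^\gamma\delta_j(\varepsilon)+\delta. \tag{3}$$

An honest owner offers $(\varepsilon,\delta_j(\varepsilon))$-DP to an individual whose data enter $j$ releases. Condition (3) gives nearly the same protection against any owner. The slack is paid once for the whole deployment. The cases $j=1$ and $j=T$ correspond to event-level and user-level privacy [10].

**The naive monitor** Running Audit$(\eta,\zeta)$ with $\eta$ of order $1/T$ in every period costs of order $T$. We use the same audit, but call it only when a cheap sequential *probe* fires. Until Theorem 3, there are $k$ possible outputs and $\mathcal P$ consists of all laws on them.

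**Probes** A probe has an order $r\in\{2,4\}$. In run $i$ it draws a fair sign $\sigma_i$, and uses input $x$ if $\sigma_i=1$ and $x'$ otherwise. The output has law $M$, and given the output $y$ the sign has mean $\beta_y$.

After $m$ runs, let $n_y$ be the number of runs with output $y$. Let $b_y^{(r)}$ be the product of the signs, averaged over all $r$-element subsets of these runs. If $n_y<r$, set $b^{(r)}_y:=1$. For $m\ge2$ define

$$U_m^{(2)}:=\frac1m\sum_yn_yb_y^{(2)}-\frac{(\sum_{i\le m}\sigma_i)^2-m}{m(m-1)},\qquad U_m^{(4)}:=\frac1m\sum_yn_yb_y^{(4)} .$$

Put $H_1:=1$ and $H_m:=\frac12(U_m^{(r)})_+\in[0,1]$. Let $\bar H_m$ be the average of $H_{m-1}$ over the $m$ ways of deleting one of the first $m$ runs. Appendix B shows that $H_m\le\bar H_m$.

The probe always survives its first run. It survives run $m\ge2$ with probability $H_m/\bar H_m$ and stops otherwise. It *fires* if it survives run $T$.

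For large counts and $P\approx Q$, the quantity $mU_m^{(2)}$ is approximately Pearson's statistic for the table of inputs against outputs, minus $k-1$. So, up to randomization at the boundary, a probe of order two continues while Pearson's statistic exceeds its degrees of freedom. Probes of order four guard against rare outputs with a large privacy loss.

> **Algorithm 1: one screening**
>
> **Require:** rates $a,b>0$, tolerance $\zeta\in(0,1/2]$, horizon $T$, level $\alpha$
>
> 1. Run a Poisson$\big(\frac{2a}{1-\zeta}\big)$ number of probes of order 2 and a Poisson$\big(\frac{2b}{1-\zeta}\big)$ number of order 4, all independently.
> 2. For each probe that fires, run a fresh Audit$\big(\frac{\zeta^2}{2T},\zeta\big)$ with $\alpha'=\frac{\alpha}{4(a+b)T}$.
> 3. Raise the alarm if some audit rejects. Otherwise pass the version.

### 3.2 Theoretical analysis

**Model specifications** We study long deployments whose claim remains meaningful over the whole lifetime.

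**Assumption 1.** The numbers $k\ge2$, $\gamma\ge0$, $\delta\in(0,1)$ and $\bar\varepsilon$ are fixed. The claim may depend on $T$, and $\delta_T(0)\le1-c_0$ for a fixed $c_0>0$.

The last condition says that $T$ honest releases do not identify the database almost perfectly. It holds, for instance, for $(\varepsilon_0/\sqrt T,\delta_0/T)$-DP and for $(\mu_0/\sqrt T)$-Gaussian DP, with fixed $\varepsilon_0$, $\mu_0$ and $\delta_0<1$. By (1), it gives $(1-h^2)^T\ge c_0$ for every honest pair and for $(P_f,Q_f)$. With $C_0:=2\log(1/c_0)$, it follows that

$$\theta_2\le C_0/T\ \text{ for honest versions},\qquad \delta_j(0)\le\sqrt{C_0\,j/T}. \tag{4}$$

Write $d:=k-1$ and $\mu_d:=\mathbb E|\chi^2_d-d|$. Let $s_*>0$ be the unique solution of $e^{-s_*\gamma}=(2s_*+1)\delta$, and set

$$c_k(\gamma,\delta):=s_*(s_*+1)\,\mu_d .$$

**Main results** The first theorem is the guarantee of Algorithm 1. It holds for every finite horizon.

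**Theorem 1.** *Suppose that Assumption 1 holds and let $c>c_k(\gamma,\delta)$. There are $a,b,\zeta$ and $C$, independent of $T$ and $\alpha$, such that for all $T\ge2$ and $\alpha\in(0,1)$, Algorithm 1*

*i) has FAR at most $\alpha$,*

*ii) sustains the claim with slack $(\gamma,\delta)$,*

*iii) has cost at most $c\log T+C$.*

The second theorem gives an attack on every monitor, including monitors that use their entire history.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\alpha\in(0,1)$ and $c>0$, and define $s>0$ by $(1-\alpha)s(s+1)\mu_d=c$. Along a sequence of horizons $T\to\infty$, consider monitors with FAR at most $\alpha$ and cost at most $c\log T$. Then there are deterministic sequences of versions, and streams $z,z'$ differing in at most $T/\log T$ periods, such that*

$$\liminf_{T\to\infty}\ \mathrm{HS}_\gamma(V_z,V_{z'})\ \ge\ (1-\alpha)\frac{e^{-s\gamma}}{2s+1}.$$

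By (4), the claim promises a total variation distance of $o(1)$ for such streams. If the cost is $o(\log T)$, the owner can make this distance at least $1-\alpha-o(1)$. The two theorems match.

**Corollary 1.** *Suppose that Assumption 1 holds. Let $n^*(T)$ be the infimum of the costs of monitors that sustain the claim with slack $(\gamma,\delta)$ and have FAR at most $\alpha_T>0$. If $\alpha_T\to0$, then*

$$\lim_{T\to\infty}\frac{n^*(T)}{\log T}=c_k(\gamma,\delta).$$

*If $\alpha_T\to\alpha\in(0,1-\delta)$, the limit is $(1-\alpha)\,c_k\big(\gamma,\delta/(1-\alpha)\big)$.*

The limit depends neither on the claim nor on $\bar\varepsilon$. We have $\mu_1=4/\sqrt{2\pi e}$, and $\mu_d\sim2\sqrt{d/\pi}$ as $d\to\infty$. For example, $c_2(1,0.01)\approx9.9$.

The constant has a simple explanation. Algorithm 1 stops a violating version at rate about $a\theta_2$. The sum of the $\theta_2$ of the violating releases is therefore at most roughly exponential with rate $a$. A Gaussian privacy loss run for such a time has $\mathrm{HS}_\gamma=e^{-s\gamma}/(2s+1)$, where $a=2s(s+1)$. On an honest version, each of the roughly $2a$ probes survives $m$ runs with probability about $\mu_d/(4m)$. Summing over $m\le T$ gives the cost.

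**Screenings of bounded size** The procedure of [9] uses the same number of runs in each period. No design of this kind can have logarithmic cost.

**Proposition 1.** *Suppose that Assumption 1 holds. Consider monitors with FAR at most $\alpha$ that never use more than $N=o(\sqrt T)$ runs in a period. Then there are deterministic sequences of versions, and streams differing in $o(T)$ periods, with $\mathrm{HS}_\gamma(V_z,V_{z'})\ge1-\alpha-o(1)$.*

**General claims and outputs** The last theorem drops Assumption 1, at the price of the sharp constant. It covers, for example, a claim of $1$-DP per release with Laplace outputs.

**Theorem 3.** *Let $f$ be any claim, and suppose that all versions lie in $\mathcal P^2$ for a class satisfying (2). For all $T$ and all $\alpha,\nu\in(0,1)$, there is a monitor with FAR at most $\alpha$ and cost*

$$O\Big(\frac D\nu\log\frac{2T}\nu\Big)$$

*that has the following property. Every version can be assigned an honest substitute such that, for all owners and streams, $h^2(V_z,V'_z)\le\nu$. Here $V_z'$ is the law obtained by drawing each release from the substitute.*

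*In particular, for $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\nu=\gamma\delta e^{-\bar\varepsilon}/16$, this monitor sustains the claim with slack $(\gamma,\delta)$.*

**Several pairs of databases** A finite list of pairs can be screened separately, and the costs and FARs then add up. The proof of Theorem 1 ii) uses in period $t$ only the pair $(z_t,z'_t)$ and an upper bound on the probability of passing. Hence (3) holds for all streams that differ by listed pairs. For a local randomizer with finitely many inputs, the list can contain all pairs.

## 4 Related work

The closest work is [9], which introduced the monitoring problem. Its aim is to detect persistent changes quickly, and aggregating the history is useful for that aim. We bound what is leaked under arbitrary changes. Theorem 2 shows that an owner can then spread its violations so thinly that the history does not help.

Gilbert and McMillan [5] and Liu and Oh [6] study the sample complexity of auditing a fixed mechanism. González et al. [7] and Kutta et al. [8] give sequential audits for approximate DP and $f$-DP. These works control testing or estimation errors, and do not bound the privacy loss of a changing deployment. Privacy filters [11] do bound that loss, but trust the declared parameters of each step. Privacy wrappers [12] handle untrusted code by querying it on the sensitive data and altering its answer. Our monitor never sees the true input and leaves passed outputs unchanged.

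**Sequential monitoring** Sharp delay bounds for composite hypotheses are given in [13], and delays against a covert adversary in [14]. In both, observations arrive at a fixed rate. Random spot checks of untrusted, time-varying devices are common in quantum certification; see [15].

Several of our tools have known origins. The stopping rule of a probe is an instance of the reverse-time martingale construction of Łatuszyński et al. [16], which builds on Nacu and Peres [17]. The statistic $U_m^{(2)}$ resembles the closeness statistic of [18]. The allocation of audits in Theorem 3 is Levin's work investment strategy; see [19]. The critical role of the square-root boundary with coefficient one goes back to Blackwell and Freedman [20]. Lower bounds that add up over effect sizes go back to Farrell [21]. To our knowledge, the guarantee (3), its optimal cost, and the sharp inequality behind the lower bound (Lemma 5) are new.

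## 5 Conclusion

Black-box monitoring can provide a privacy guarantee for everything that an untrusted, evolving mechanism releases. In the models considered here, the cost is logarithmic in the length of the deployment. Under Assumption 1 we have determined it to first order.

The guarantee covers the audited pairs of databases, and it requires that test runs and releases have the same law within a period. The cost is an expectation, and rare screenings use of order $T$ runs. We have not optimized the constant $C$ in Theorem 1, which can dominate for small $\delta$ and moderate $T$. The optimal joint dependence on $T$, $k$ and $\delta$ remains open.

# Appendix

The letter $C$ denotes constants that may change from line to line. They never depend on $T$, on the version or on the screening rule. Honest substitutes are chosen from a fixed countable dense set of honest pairs, so that the choice is measurable.

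## A Proof of Lemma 1

A *trial* estimates $P$ and $Q$ from $\lceil128D/(\zeta^2\eta)\rceil$ fresh runs each, and accepts if $\Delta(\hat P,\hat Q)<\eta/4$. By Markov's inequality, both squared estimation errors are below $\eta/4$, except with probability $p\le\zeta^2/16$. In that case the trial accepts an honest pair and, by the triangle inequality, rejects a pair with $\Delta\ge\eta$.

The audit repeats trials and accepts as soon as at least half of the trials so far have accepted. It rejects if this has not happened after $i_0$ trials, where $4^{-i_0}\le\alpha'$.

For either kind of pair, at least half of the first $i$ trials err with probability at most $2^ip^{i/2}\le(\zeta/2)^i$. Hence a pair with $\Delta\ge\eta$ is accepted with probability at most $\sum_{i\ge1}(\zeta/2)^i\le\zeta$. An honest pair is still unaccepted after $i$ trials with probability at most $4^{-i}$. This gives the other two properties. ∎

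## B Properties of the probes

**Lemma 2.** *For every version, a probe of order $r$ is well defined, and it survives the first $m$ runs with probability $\mathbb EH_m\ge\theta_r/2$.*

*Proof.* We first show that $\bar H_m\ge H_m$. This is clear for $m=2$. For $m\ge3$, delete a uniformly chosen run.

With probability $1-n_y/m$, the term $n_yb_y^{(r)}$ is unchanged. Otherwise $n_y$ drops by one. The new value of $b_y^{(r)}$ then has mean $b_y^{(r)}$ if $n_y>r$, and equals $1\ge b_y^{(r)}$ if $n_y\le r$. So the new term has mean at least $\frac{m-1}m\,n_yb_y^{(r)}$.

The term subtracted in $U_m^{(2)}$ is the average of $\sigma_i\sigma_{i'}$ over all pairs, so deletion preserves it on average. Thus the leave-one-out average of $U^{(r)}_{m-1}$ is at least $U^{(r)}_m$, and Jensen's inequality gives $\bar H_m\ge H_m$.

Let $\mathcal T_m$ be the table of counts of signs and outputs in the first $m$ runs. We claim that the probability of surviving $m$ runs, given $\mathcal T_m$, is $H_m$. This holds for $m=1$. Suppose it holds for $m-1$. Run $m$ is independent of the past, and the runs are exchangeable. So the probability of surviving $m-1$ runs, given $\mathcal T_m$, is $\mathbb E[H_{m-1}\mid\mathcal T_m]=\bar H_m$. Multiplying by $H_m/\bar H_m$ proves the claim.

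Finally, $\mathbb E[b_y^{(r)}\mid n_y]\ge\beta_y^r$ and the subtracted term has mean zero. Hence $\mathbb EU_m^{(r)}\ge\theta_r$. ∎

**Lemma 3.** *Let $\zeta>0$ and suppose that $\theta_2\le C_0/T$. Then each probe fires with probability at most $C/T$. The expected number of runs is at most $C$ for order 4, and at most $\frac14(\mu_d+2\zeta)\log T+C$ for order 2. Here $C$ depends only on $k$, $C_0$ and $\zeta$.*

*Proof.* By Lemma 2, the expected number of runs is at most $2+\sum_{m=2}^T\mathbb EH_m$, and the firing probability is $\mathbb EH_T$.

Two independent random $r$-subsets of $n_y\ge r$ runs share $i$ elements with probability at most $Cn_y^{-i}$. The product of their signs then has mean $\beta_y^{2(r-i)}$. Therefore

$$\mathbb E\big[(b_y^{(r)})^2\mid n_y\big]\le C(\beta_y^2+1/n_y)^r. \tag{5}$$

This also holds trivially for $1\le n_y<r$.

**Order 4** The binomial variable $n_y$ satisfies $\mathbb E[n_y^{-1};\,n_y\ge1]\le\min\{mM(y),\,2/(mM(y))\}$. Together with (5), this gives

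$$\mathbb EH_m\le C\theta_4+C\sum_y\min\Big\{M(y),\frac1{m^2M(y)}\Big\}.$$

The sum over $m\le T$ is bounded by $C$, and the value at $m=T$ is at most $C/T$.

**Order 2** Let $Y_m:=mU_m^{(2)}$. For $m\le T$ we have $mM(y)\beta_y^2\le C_0$, so (5) gives

$$\mathbb E(n_yb_y^{(2)})^2\le C\,\mathbb E(n_y\beta_y^2+1)^2\le C.$$

The subtracted term in $Y_m$ has second moment $2m/(m-1)\le4$. Hence $\mathbb EY_m^2\le C$ and $\mathbb EH_m\le C/m$.

Call $m$ *regular* if $K\le m\le T/K$ and $mM(y)\notin[1/K,K]$ for all $y$. We claim that for a sufficiently large $K=K(k,C_0,\zeta)$,

$$\mathbb E(Y_m)_+\le\mu_d/2+\zeta\qquad\text{for all regular }m. \tag{6}$$

Otherwise, take counterexamples with $K\to\infty$. Along a subsequence, $M$ converges to some $\pi$, we have $mM(y)\to\infty$ on a fixed set of $k'\ge1$ symbols, and $mM(y)\to0$ on the other symbols. With probability tending to one, the other symbols do not occur.

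For each of the $k'$ symbols, let $\Sigma_y$ be the sum of its signs. Then $n_yb_y^{(2)}=(\Sigma_y^2-n_y)/(n_y-1)$ whenever $n_y\ge2$. Given the outputs, the signs are independent. Moreover, $n_y\beta_y^2\to0$ in probability, because its mean is at most $C_0/K$. So the variables $\Sigma_y/\sqrt{n_y}$ converge jointly to independent standard normals $Z_y$, and

$$Y_m\overset d\to\sum_y(Z_y^2-1)-\Big[\Big(\sum_y\sqrt{\pi(y)}\,Z_y\Big)^2-1\Big]\ \sim\ \chi^2_{k'-1}-(k'-1).$$

The bounded second moments give convergence of $\mathbb E(Y_m)_+$. By Jensen's inequality, the limit is at most $\mathbb E(\chi_d^2-d)_+=\mu_d/2$. This contradiction proves (6).

The irregular $m\le T$ lie in at most $k+2$ intervals, each with endpoints in ratio at most $K^2$. Since $\mathbb EH_m\le C/m$, they contribute at most $C$ in total. Each regular $m$ contributes at most $(\mu_d+2\zeta)/(4m)$. ∎

## C Proof of Theorem 1

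**A potential function** Fix $s>0$ and put $a:=2s(s+1)$. For $u,v\ge0$ define

$$R(u,v):=\frac{\min(u,v)^{1+s}}{(2s+1)\max(u,v)^s},\qquad G(u,v):=(u-v)_++R(u,v),$$

with $R(0,0):=0$. Let $R_\zeta(u,v):=R(u,v)+\zeta(u+v)$.

**Lemma 4.** *For every $\zeta>0$ there is $b>0$ such that, for all versions and all $u,v\ge0$,*

$$\sum_yM(y)\,G\big(u(1+\beta_y),v(1-\beta_y)\big)\le G(u,v)+(a\theta_2+b\theta_4)\,R_\zeta(u,v).$$

*Proof.* Let $\Gamma(\beta):=G(u(1+\beta),v(1-\beta))$. Since $\theta_1=0$, it suffices to show that

$$\Gamma(\beta)-\Gamma(0)-\beta\Gamma'(0)\le(a\beta^2+b\beta^4)R_\zeta(u,v)\qquad\text{for }|\beta|\le1. \tag{7}$$

If $uv=0$, then $\Gamma$ is affine. Otherwise we may assume $u+v=1$, by homogeneity.

The function $G$ is continuously differentiable on $(0,\infty)^2$, since its gradient tends to $(1+s,-s)/(2s+1)$ from both sides of the diagonal. Both partial derivatives are bounded by one in absolute value. So $|\Gamma'|\le1$, and the left side of (7) is at most 2.

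Except at the one point where the two arguments of $G$ agree, differentiation gives

$$\tfrac12\Gamma''(\beta)=\frac{a}{(1-\beta^2)^2}\,R\big(u(1+\beta),v(1-\beta)\big).$$

The function $R$ is uniformly continuous on $[0,2]^2$. So there is $\beta_0>0$, independent of $u$ and $v$, such that this expression is at most $a(R(u,v)+\zeta)$ for $|\beta|\le\beta_0$. This proves (7) for $|\beta|\le\beta_0$. For the remaining $\beta$, take $b:=2/(\zeta\beta_0^4)$. ∎

**Choice of parameters** Choose $s>s_*$ with $s(s+1)\mu_d<c$. Then choose $\zeta\in(0,1/2]$ so small that

$$\frac{e^{-s\gamma}}{2s+1}+4\zeta e^{\bar\varepsilon+\gamma}\le\delta,\qquad \frac{s(s+1)(\mu_d+2\zeta)}{1-\zeta}\le c. \tag{8}$$

Take $a=2s(s+1)$, take $b$ from Lemma 4, and put $\eta:=\zeta^2/(2T)$.

**False alarms and cost** The expected number of audits in a period is at most $4(a+b)$, so a union bound gives i). On an honest version, each probe calls an audit with probability at most $C/T$, and that audit has expected size at most $CT$. Lemma 3 and (8) now give iii).

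**Near and far versions** Call a version *near* if $\Delta<\eta$, and *far* otherwise. By Lemmas 1 and 2, the number of rejecting audits for a far version is Poisson with mean at least $a\theta_2+b\theta_4$. Its probability $w$ of passing therefore satisfies

$$w\,(1+a\theta_2+b\theta_4)\le1. \tag{9}$$

Assign to each near version an honest substitute whose two laws are within squared Hellinger distance $\eta$ of the true ones.

Fix an owner and streams $z,z'$, and let $I$ be the set of the $j$ periods in which they differ. Define $\tilde V_z$ like $V_z$, except that in periods of $I$ the release of a near version is drawn from its substitute. Screenings still use the true version. Define $\tilde V_{z'}$ in the same way.

Each period has conditional affinity at least $1-\eta$. By backward induction, the total affinity is at least $(1-\eta)^T$. Hence (1) gives

$$\mathrm{HS}_0(V_z,\tilde V_z)\le\zeta,\qquad \mathrm{HS}_0(V_{z'},\tilde V_{z'})\le\zeta. \tag{10}$$

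Define $V^\circ$ like $\tilde V_z$, except that far versions produce their release from input $z'_t$. The conditional laws of $V^\circ$ and $\tilde V_{z'}$ differ only at releases in $I$, where they form honest pairs. The composition theorem gives

$$\mathrm{HS}_\varepsilon(V^\circ,\tilde V_{z'})\le\delta_j(\varepsilon). \tag{11}$$

**The leakage of far versions** It remains to compare $\tilde V_z$ and $V^\circ$, which differ only at releases of far versions in $I$. Let $\mathbb E^*$ refer to the experiment that draws these releases from $M$ and is otherwise the same.

Start from $(u_0,v_0):=(1,e^\gamma)$. At such a release $y$, multiply $u$ by $1+\beta_y$ and $v$ by $1-\beta_y$, reversing the sign of $\beta_y$ if $z_t=x'$. In all other periods, leave $u$ and $v$ unchanged. Then $u_T$ and $e^{-\gamma}v_T$ are the densities of $\tilde V_z$ and $V^\circ$, so

$$\mathrm{HS}_\gamma(\tilde V_z,V^\circ)=\mathbb E^*(u_T-v_T)_+ .$$

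We claim that

$$X_t:=(u_t-v_t)_++\mathbb 1\{\text{no alarm up to period }t\}\,R_\zeta(u_t,v_t)$$

is a supermartingale. It can increase only in a period of $I$ in which the deployment is still running and a far version is installed. Condition on the past and on that version, and write $(u,v)$ for the current state. The release is independent of the screening, and it preserves the mean of $u+v$. By Lemma 4 and (9), the conditional mean of $X_t$ is at most

$$(u-v)_++w\,(1+a\theta_2+b\theta_4)\,R_\zeta(u,v)\le X_{t-1}.$$

This proves the claim. Consequently,

$$\mathrm{HS}_\gamma(\tilde V_z,V^\circ)\le X_0=\frac{e^{-s\gamma}}{2s+1}+\zeta(1+e^\gamma). \tag{12}$$

**Last step** Combining (10), (11) and (12), we obtain for every event $\mathcal E$

$$V_z(\mathcal E)\le e^{\varepsilon+\gamma}V_{z'}(\mathcal E)+e^\gamma\delta_j(\varepsilon)+\frac{e^{-s\gamma}}{2s+1}+\zeta\,(2+e^\gamma+e^{\varepsilon+\gamma}).$$

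By (8), this proves ii). ∎

## D A sharp inequality for one screening

Choose vectors $\mathbf e_1,\dots,\mathbf e_k\in\mathbb R^d$ forming a regular simplex, with

$$\sum_y\mathbf e_y=0,\qquad \frac1k\sum_y\mathbf e_y\mathbf e_y^\top=\mathrm{Id},\qquad |\mathbf e_y|^2=d.$$

For $g\in\mathbb R^d$ with $|g|\le1/(2\sqrt d)$, let *version $g$* be

$$P_g(y):=\frac{1+g\cdot\mathbf e_y}k,\qquad Q_g(y):=\frac{1-g\cdot\mathbf e_y}k .$$

It has $\theta_2=|g|^2$. Version $0$ is honest for every claim. In this section, all expectations are taken under version $0$.

Consider any screening with $N$ runs, and extend it by further runs on $x$. If run $i$ has output $y$, put $\xi_i:=\mathbf e_y$ for input $x$ and $\xi_i:=-\mathbf e_y$ for input $x'$. Then $S_m:=\sum_{i\le m}\xi_i$ is a martingale whose increments have conditional covariance $\mathrm{Id}$. The likelihood ratio of version $g$ after $m$ runs is

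$$L_m(g):=\prod_{i\le m}(1+g\cdot\xi_i).$$

We write $\operatorname{av}_{\mathbf u}$ for the average over unit vectors $\mathbf u\in\mathbb R^d$.

**Lemma 5.** *Let $\kappa>1/\mu_d$. There are $g_0,C>0$ such that, for every screening with $\mathbb EN<\infty$, there are statistics $0\le\tilde L(g)\le L_N(g)$ of the screening, for $0<|g|\le g_0$, with*

$$\int_0^{g_0}\operatorname{av}_{\mathbf u}\big[1-\mathbb E\tilde L(\rho\mathbf u)\big]\frac{d\rho}{\rho^3}\le\kappa\,\mathbb EN+C, \tag{13}$$

$$\mathbb E(\tilde L(g)-1)^2\le C|g|^2\,\mathbb EN. \tag{14}$$

The integrand in (13) is nonnegative, because $\mathbb EL_N\le1$. It measures the chance that the screening finds strong evidence for version $g$.

*Proof.* Fix $\kappa'\in(1/\mu_d,\kappa)$ and let $p_d$ be the $\chi^2_d$ density. Since $\int_d^\infty(r-d)p_d(r)\,dr=\mu_d/2$, we can choose $A$ so large that $r_0:=2\log A-1>d$ and

$$\kappa'\int_d^{r_0}(r-d)p_d(r)\,dr>\tfrac12. \tag{15}$$

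**Step 1: truncation** Let $\tau$ be smooth and concave, with $\tau(L)=L$ on $[0,A]$ and $\tau$ constant on $[2A,\infty)$. The function $\omega(\ell):=-e^{2\ell}\tau''(e^\ell)$ is smooth and nonnegative. It is supported in $[\log A,\log2A]$, and $\int\omega(\ell)e^{-\ell}d\ell=1$.

For a constant $K$ to be chosen later, put

$$m_g:=\lfloor K/|g|^2\rfloor,\qquad N':=\min(N,m_g),\qquad \tilde L(g):=\tau(L_N(g))\,\mathbb 1\{N\le m_g\}.$$

We have $(\tau(L)-1)^2\le C(\sqrt L-1)^2\le C(L-1-\log L)$. Optional stopping and the bound $-\log(1+q)\le-q+q^2$ for $|q|\le1/2$ give $\mathbb EL_{N'}=1$ and $-\mathbb E\log L_{N'}\le|g|^2\mathbb EN$. Also $\mathbb P(N>m_g)\le|g|^2\mathbb EN/K$. This proves (14).

**Step 2: reduction to an occupation time** By Taylor's formula, the conditional mean of $\tau(L_{m+1})-\tau(L_m)$ is

$$-\tfrac12|g|^2\omega(\log L_m)+O(|g|^3),$$

uniformly in $L_m$.

The variables $(g\cdot\xi_i)^2$ are i.i.d., lie in $[0,d|g|^2]$ and have mean $|g|^2$. Expand the logarithm and apply Hoeffding's inequality. For each $m\le m_g$, this shows that

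$$\big|\log L_m-g\cdot S_m+\tfrac12m|g|^2\big|\le C|g|^{1/2}$$

outside an event of probability at most $2\exp(-2/(Kd^2|g|))$. The function $\omega$ is bounded and Lipschitz, with $\omega(0)=0$. Moreover, $\tilde L\ge\tau(L_{N'})-2A\,\mathbb 1\{N>m_g\}$. Hence

$$1-\mathbb E\tilde L(g)\le\frac{|g|^2}2\,\mathbb E\sum_{1\le m<N}\omega\big(g\cdot S_m-\tfrac12m|g|^2\big)+2A\,\mathbb P\Big(N>\frac K{|g|^2}\Big)+C|g|^{5/2}(\mathbb EN+1).$$

Define

$$\Omega(r):=\frac12\int_0^\infty\operatorname{av}_{\mathbf u}\,\omega\big(\rho\sqrt r\,\mathbf u_1-\tfrac12\rho^2\big)\frac{d\rho}\rho .$$

Integrating the previous bound shows that the left side of (13) is at most

$$\mathbb E\sum_{1\le m<N}\Omega\Big(\frac{|S_m|^2}m\Big)+\frac AK\,\mathbb EN+C\sqrt{g_0}\,(\mathbb EN+1), \tag{16}$$

where $C$ depends on $K$ but not on $g_0$.

**Step 3: properties of $\Omega$** The function $\Omega$ is continuous. It vanishes on $[0,2\log A]$, because $\rho\sqrt r-\rho^2/2\le r/2$.

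It is also bounded. Indeed, if $\rho q-\rho^2/2\in[\log A,\log2A]$, then $q>0$, and either $\rho q\in[\log A,2\log2A]$ or $\rho\in[q,2q]$. Both sets have bounded measure under $d\rho/\rho$, uniformly in $q$.

Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $\phi$ be the univariate standard normal density. Rotation invariance and the substitution $\ell=\rho Z_1-\rho^2/2$ give

$$\begin{aligned}\mathbb E\big[\Omega(|Z|^2)(|Z|^2-d)\big]&=\frac12\int_0^\infty\mathbb E\big[\omega(\rho Z_1-\tfrac12\rho^2)(Z_1^2-1)\big]\frac{d\rho}\rho\\&=\frac12\int\omega(\ell)\int_0^\infty\phi''\Big(\frac\ell\rho+\frac\rho2\Big)\frac{d\rho}{\rho^2}\,d\ell .\end{aligned}$$

For $\ell>0$, the standard integral $\int_0^\infty e^{-p/\rho^2-q\rho^2}d\rho=\frac12\sqrt{\pi/q}\,e^{-2\sqrt{pq}}$ yields

$$\int_0^\infty\phi(\ell/\rho+\rho/2)\,d\rho=e^{-\ell}.$$

Differentiating twice in $\ell$ shows that the inner integral above also equals $e^{-\ell}$. Therefore

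$$\int_0^\infty\Omega(r)(r-d)p_d(r)\,dr=\tfrac12. \tag{17}$$

**Step 4: a nonnegative test function** Choose a smooth function $F_-\ge\Omega$ that vanishes on $[0,r_0]$ and is eventually constant. By Step 3 and (15), we can do this so that

$$\int_0^\infty F_-(r)(r-d)p_d(r)\,dr<\kappa'\int_d^{r_0}(r-d)p_d(r)\,dr .$$

Then choose a smooth $F_+$ with $0\le F_+\le\kappa'$ and compact support in $(d,r_0)$, which has the same integral against $(r-d)p_d$ as $F_-$. Put

$$F:=F_+-F_-\le\kappa'-\Omega,\qquad W(r):=\int_0^rF(q)(q-d)p_d(q)\,dq .$$

The function $W$ vanishes up to some point beyond $d$, then increases, and then decreases to zero. So $W\ge0$. Define $\psi:=0$ on $[0,d]$ and

$$\psi(r):=(r-d)\int_d^r\frac{W(q)}{2q\,p_d(q)\,(q-d)^2}\,dq\qquad\text{for } r>d.$$

This function is smooth and nonnegative. Using $(2rp_d)'=(d-r)p_d$, we find for $r>d$ that

$$2r\psi''+(d-r)\psi'+\psi=\frac{W'}{(r-d)p_d}=F. \tag{18}$$

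On $[0,d]$, both the left side and $F$ vanish.

For large $r$, the function $F$ equals a constant $-F_\infty$, and so $W(r)=2F_\infty\, rp_d(r)$. It follows that $\psi$ is affine for large $r$.

**Step 5: optional stopping** Let $\Phi(m,S):=m\,\psi(|S|^2/m)\ge0$. By (18),

$$\big(\partial_m+\tfrac12\nabla_S^2\big)\Phi=F(|S|^2/m),$$

where $\nabla^2_S$ is the Laplacian. Since $\psi$ is eventually affine, we can write $\Phi=c_1|S|^2+c_2m+m\Psi(S/\sqrt m)$, with $\Psi$ smooth and compactly supported. The third derivatives of $\Phi$ in $S$, the derivatives $\partial_m\nabla_S\Phi$ and the derivative $\partial_m^2\Phi$ are therefore $O(m^{-1/2})$, uniformly in $S$.

By Taylor's formula, the conditional mean of $\Phi(m+1,S_{m+1})-\Phi(m,S_m)$ is thus $F(|S_m|^2/m)+O(m^{-1/2})$ for $m\ge1$. Also $\Phi(1,S_1)=\psi(d)=0$. On the event $N\ge1$, stop at $\min(N,n)$, use $\Phi\ge0$ and let $n\to\infty$. This gives

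$$\mathbb E\sum_{1\le m<N}\Omega\Big(\frac{|S_m|^2}m\Big)\le\kappa'\,\mathbb EN+C\sqrt{\mathbb EN}.$$

Insert this bound into (16). Choose $K$ large and then $g_0$ small, and use $C\sqrt{\mathbb EN}\le\frac13(\kappa-\kappa')\mathbb EN+C'$. This proves (13). ∎

## E Proofs of Theorem 2 and Corollary 1

**The attack** Fix $\kappa>1/\mu_d$ and $B>0$. Put $q:=(\log T)^{-2}$ and $T':=T-\lceil T/\log T\rceil$. The owner draws, independently,

- a size $\rho$ with density $1/(J\rho)$ on $[T^{-1/2}\log^2T,\ 1/\log T]$, where $J=(\frac12-o(1))\log T$;
- a uniform unit vector $\mathbf u$;
- a uniform starting time in $\{1,\dots,T'\}$.

For $v\le B$, let $\mathcal I_v$ consist of the first $\lfloor v/(q\rho^2)\rfloor$ periods from the starting time. For large $T$, we have $|\mathcal I_B|\le T/\log T$.

The owner *marks* each period of $\mathcal I_B$ independently with probability $q$. It installs version $g:=\rho\mathbf u$ in marked periods and version $0$ in all others. Let $z$ be constantly $x$, and let $z'$ equal $x'$ exactly in the marked periods.

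**Survival of the attack** Fix $v\in(0,B]$, and let $\mathcal A$ be the event that no alarm occurs up to the end of $\mathcal I_v$. Let $\mathbb E_0$ refer to the experiment in which $g$ and the starting time are drawn as above, but version $0$ is always installed.

Let $N_t$ be the number of runs in period $t$, with $N_t=0$ after an alarm. Then $\sum_t\mathbb E_0N_t\le cT\log T$. Apply Lemma 5 to period $t$, conditionally on the earlier screenings. Write $L^{(t)}$ and $\tilde L^{(t)}$ for the likelihood ratio and its truncation. Let $\pi_t\ge0$ be one minus the conditional mean of $\tilde L^{(t)}$, given $g$ and the earlier screenings. Averaging over the marks gives

$$\mathbb P(\mathcal A)=\mathbb E_0\Big[\mathbb 1_{\mathcal A}\prod_{t\in\mathcal I_v}(1-q+qL^{(t)})\Big]\ge\mathbb E_0\big[\mathbb 1_{\mathcal A}\,e^{-Y+\mathcal M-\mathcal Q}\big],$$

where

$$Y:=q\sum_{t\in\mathcal I_v}\pi_t,\qquad \mathcal M:=q\sum_{t\in\mathcal I_v}(\tilde L^{(t)}-1+\pi_t),\qquad \mathcal Q:=q^2\sum_{t\in\mathcal I_v}(\tilde L^{(t)}-1)^2 .$$

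Here we used $\tilde L^{(t)}\le L^{(t)}$, and $\log(1+p)\ge p-p^2$ for $p\ge-1/2$.

Given $g$, each period lies in $\mathcal I_v$ with probability at most $v/(q\rho^2T')$. Under $\mathbb E_0$, the screenings are independent of $g$ and of the starting time. Hence (13) and (14) give

$$\mathbb E_0Y\le\frac v{JT'}\sum_{t=1}^T(\kappa\,\mathbb E_0N_t+C)\le2\kappa cv+o(1),\qquad \mathbb E_0\mathcal Q\le\frac{Cqv}{T'}\sum_{t=1}^T\mathbb E_0N_t=o(1).$$

Since $\mathcal M$ is a sum of martingale differences, $\mathbb E_0\mathcal M^2\le\mathbb E_0\mathcal Q$. As $Y\ge0$, it follows that $\mathbb P(\mathcal A)\ge\mathbb E_0[\mathbb 1_{\mathcal A}e^{-Y}]-o(1)$.

The FAR bound gives $\mathbb E_0\mathbb 1_{\mathcal A}\ge1-\alpha$. Jensen's inequality, conditionally on $\mathcal A$, now yields

$$\mathbb P(\mathcal A)\ge(1-\alpha)e^{-\lambda v}-o(1),\qquad\lambda:=\frac{2\kappa c}{1-\alpha}.$$

Let $\Lambda$ be the number of marked periods that are passed. By Chebyshev's inequality, $\rho^2$ times the number of marks in $\mathcal I_v$ tends to $v$ in probability. Applying the last bound with slightly larger values of $v$, we obtain

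$$\liminf_{T\to\infty}\ \mathbb P(\rho^2\Lambda\ge v)\ge(1-\alpha)e^{-\lambda v}\qquad\text{for }0<v<B. \tag{19}$$

**The leakage** Put $\mathcal D_g(j):=\mathrm{HS}_\gamma(P_g^{\otimes j},Q_g^{\otimes j})$, which is nondecreasing in $j$. Fix the owner's coins. The screenings have the same law under $z$ and $z'$. Given the screenings, the marked releases are $\Lambda$ independent draws from $P_g$ under $z$, and from $Q_g$ under $z'$. So $\mathrm{HS}_\gamma(V_z,V_{z'})$ is at least the conditional mean of $\mathcal D_g(\Lambda)$. For some value of the coins, it is therefore at least $\mathbb E\mathcal D_g(\Lambda)$.

Under $P_g$, the log-likelihood ratio of one release is $O(|g|)$. It has mean $(2+o(1))|g|^2$ and variance $(4+o(1))|g|^2$. If $|g|\to0$ and $j|g|^2\to v$, the central limit theorem gives

$$\mathcal D_g(j)\to\mathcal D(v):=\mathbb E\big(1-e^{\gamma-2v-2\sqrt vZ}\big)_+,\qquad Z\sim\mathcal N(0,1).$$

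The function $\mathcal D$ is continuous and nondecreasing, with $\mathcal D(0)=0$. Approximate it from below by step functions and use (19). This gives

$$\liminf_{T\to\infty}\ \mathbb E\mathcal D_g(\Lambda)\ge(1-\alpha)\,\mathbb E\mathcal D(\min(X,B)),$$

where $X$ is exponential with rate $\lambda$.

Write $\lambda=2s'(s'+1)$ with $s'>0$, and take $Z$ independent of $X$. The variable $2X+2\sqrt XZ$ has moment generating function

$$p\mapsto\frac{s'(s'+1)}{(s'-p)(s'+1+p)}.$$

Its density at $\ell>0$ is thus $\frac{s'(s'+1)}{2s'+1}e^{-s'\ell}$. Hence

$$\mathbb E\mathcal D(X)=\frac{s'(s'+1)}{2s'+1}\int_\gamma^\infty(1-e^{\gamma-\ell})e^{-s'\ell}\,d\ell=\frac{e^{-s'\gamma}}{2s'+1}.$$

Consider the supremum of $\mathrm{HS}_\gamma(V_z,V_{z'})$ over the sequences of versions and the streams allowed in Theorem 2. It does not depend on $B$ or $\kappa$. We may therefore let $B\to\infty$ and $\kappa\downarrow1/\mu_d$. Then $s'\to s$, which proves Theorem 2. ∎

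**Proof of Corollary 1** Let $\alpha:=\lim\alpha_T\in[0,1-\delta)$, and put $c(\alpha):=(1-\alpha)c_k(\gamma,\delta/(1-\alpha))$. This function is continuous in $\alpha$.

For $\alpha=0$, the upper bound is Theorem 1. For $\alpha>0$, fix $\alpha_1\in(0,\alpha)$. With probability $\alpha_1$, raise the alarm at once. Otherwise run Algorithm 1 with level $(\alpha-\alpha_1)/2$ and slack $(\gamma,\delta/(1-\alpha_1))$. This monitor satisfies (3), and its FAR is at most $\alpha_T$ for large $T$. Hence $\limsup n^*(T)/\log T\le c(\alpha_1)$. Now let $\alpha_1\uparrow\alpha$.

For the lower bound, suppose that admissible monitors have cost at most $c\log T$ along a subsequence, where $0<c<c(\alpha)$. Choose $\alpha_2>\alpha$ with $c<c(\alpha_2)$. Theorem 2, applied with $\alpha_2$, gives $\liminf\mathrm{HS}_\gamma(V_z,V_{z'})>\delta$ for streams with $j\le T/\log T$. By (4), this contradicts (3) at $\varepsilon=0$. ∎

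## F Proof of Proposition 1

We may assume that the monitor makes exactly $N\ge1$ runs in every period. Put $j:=\lceil N\sqrt T\rceil=o(T)$, so that $N/\sqrt j\to0$. Choose $g$ with $|g|^4=N^{-1}j^{-3/2}$. Then

$$j|g|^2\to\infty,\qquad jN^2|g|^4\to0.$$

In each of the first $j$ periods, install version $g$ or version $-g$ according to an independent fair sign. Afterwards install version $0$.

Under version $0$, every screening satisfies $\mathbb E[L_N(g)L_N(g')]=(1+g\cdot g')^N$. So the likelihood ratio of one period, averaged over the sign, has conditional second moment

$$\tfrac12\big[(1+|g|^2)^N+(1-|g|^2)^N\big]\le\cosh(N|g|^2)\le e^{N^2|g|^4/2}.$$

The likelihood ratio of all $j$ screenings thus has second moment $1+o(1)$. Their law is therefore within $o(1)$ in total variation of their law under version $0$. Hence, for some fixed signs, all $j$ versions are passed with probability at least $1-\alpha-o(1)$.

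Let $z$ and $z'$ differ exactly in these periods. Given screenings that pass them all, the two laws of the releases have affinity at most $e^{-j|g|^2/2}\to0$. By (1), there is then an event whose probability tends to one under $z$ and to zero under $z'$. ∎

## G Proof of Theorem 3

**The monitor** Put $J:=\lceil\log_2(2T/\nu)\rceil$ and $\eta_i:=2^{-i}$. In every period, and for each $i=0,\dots,J$, run an independent Poisson$(16\eta_i/\nu)$ number of copies of Audit$(\eta_i,1/2)$. Raise the alarm if one of them rejects.

The choice $\alpha'=\alpha\nu/(32T)$ gives FAR at most $\alpha$. By Lemma 1, each value of $i$ costs $O(D/\nu)$. This proves the bound on the cost.

**The substitutes** If $\Delta<\eta_J$, choose an honest substitute within squared distance $\eta_J$. Otherwise choose one within squared distance $2\Delta$. In the second case, some $\eta_i$ lies in $(\Delta/2,\Delta]$. So the probability of passing satisfies

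$$w\le e^{-4\Delta/\nu}\le(1+4\Delta/\nu)^{-1}. \tag{20}$$

Put $c_t:=\nu/2+(T-t)\eta_J$. We show by backward induction that, given any history up to period $t$, the remaining parts of $V_z$ and $V'_z$ have squared Hellinger distance at most $c_t$. This is clear for $t=T$ and after an alarm.

For the induction step, condition also on the version of period $t$. Let $h^2$ be the squared distance between its release law and that of its substitute. The screening has the same law in both experiments. Hence the affinity from period $t$ onwards is at least

$$1-w+w(1-h^2)(1-c_t)\ge1-w(h^2+c_t).$$

If $\Delta<\eta_J$, then $w(h^2+c_t)\le c_{t-1}$. Otherwise, $c_t\ge\nu/2$ and (20) give

$$w(h^2+c_t)\le w\,(1+4\Delta/\nu)\,c_t\le c_t\le c_{t-1} .$$

This completes the induction. At $t=0$, we obtain $h^2(V_z,V'_z)\le\nu/2+T\eta_J\le\nu$.

**Last step** The composition theorem gives $\mathrm{HS}_\varepsilon(V'_z,V'_{z'})\le\delta_j(\varepsilon)$. For $\gamma\in(0,1]$ and $p,q\ge0$, we have $(p+q)^2\le e^{\gamma/2}p^2+3q^2/\gamma$. By (1), it follows that

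$$V_z(\mathcal E)\le e^{\gamma/2}V'_z(\mathcal E)+6\nu/\gamma,\qquad V'_{z'}(\mathcal E)\le e^{\gamma/2}V_{z'}(\mathcal E)+6\nu/\gamma .$$

Combining these three bounds gives

$$\mathrm{HS}_{\varepsilon+\gamma}(V_z,V_{z'})\le e^{\gamma/2}\delta_j(\varepsilon)+\big(1+e^{\bar\varepsilon+1/2}\big)\frac{6\nu}\gamma\le e^\gamma\delta_j(\varepsilon)+\frac{16e^{\bar\varepsilon}\nu}\gamma .$$

For $\nu=\gamma\delta e^{-\bar\varepsilon}/16$, this is (3). ∎
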